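# On the Limit Distribution of Least Absolute Deviation Estimators for the 2-Dimensional Sinusoidal Model in Stationary Texture Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least absolute deviation (LAD) estimator of a fixed number of sinusoids observed on a $T\times S$ grid in stationary noise, with no moment condition and no mixing rate. The estimator is strongly consistent if the noise is ergodic, has unique median zero and has no hidden periodicity. Suppose also that the one- and two-point densities of the noise are regular at zero and that $T/S$ has a finite positive limit. Then, at almost every frequency, the estimator attains the rates known for independent noise.

For noise generated by an i.i.d. field and directional (evanescent) sources, as in the Wold model of texture, we find the limit law at almost every frequency. It is a normal vector plus a series of double Wiener integrals. Two additive, causal evanescent components with different directions, both unbounded below, make it non-normal at almost every frequency.

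We also construct confidence intervals from the residual signs. In texture noise they are asymptotically exact at almost every frequency where the limit is non-degenerate. In the general stationary case they have the nominal coverage on average over the frequencies, up to an arbitrarily small change of normalized length.

**Keywords:** 2-dimensional sinusoidal model; evanescent field; heavy tailed noise; least absolute deviation estimator; long memory; non-normal limit; texture analysis

## 1 Introduction

Suppose that an image is observed according to

$$y(t,s)=\sum_{k=1}^p\big(A_k^0\cos(\lambda_k^0t+\mu_k^0s)+B_k^0\sin(\lambda_k^0t+\mu_k^0s)\big)+\epsilon(t,s),\qquad t\in[T],\ s\in[S],\tag{1}$$

where $[T]=\{1,\dots,T\}$ and $p$ is fixed and known. Roy, Mitra and Archak (2023) proposed the LAD estimator for (1). They obtained strong consistency and asymptotic normality for i.i.d. noise with finite variance. The one-dimensional theory of Kim, Kim and Choi (2000) and Naik and Kundu (2026) also assumes i.i.d. noise.

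A main application of (1) is texture analysis, where the noise is far from independent. In the Wold model of Francos, Meiri and Porat (1993), a texture consists of sinusoids, a purely indeterministic field, and *evanescent* fields. An evanescent field is a pattern of random stripes whose correlations do not decay along the stripes. Cohen and Francos (2002) treat least squares in coloured noise. Li (2008) and Dette, Hallin, Kley and Volgushev (2015) treat one-dimensional LAD harmonic regression at given frequencies under weak dependence. We know of no LAD theory that covers the texture model.

This paper provides such a theory, without moment conditions or mixing rates. The assumptions are given in Section 2. Apart from consistency, the results require $T/S\to\kappa\in(0,\infty)$ and exclude a null set of frequencies.

1. The known convergence rates hold for every ergodic noise with median zero, no hidden periodicity, and regular one- and two-point densities at zero.
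2. Asymptotic normality does not extend to textures. We identify the limit and determine exactly when it is normal. For example, if the noise is a sum of independent standard Cauchy row and column effects, a frequency error converges to a multiple of the sum of two independent logistic variables.
3. In texture noise the limit law can be estimated from the image, without knowing the number, directions or distributions of the stripes.

Several ideas come from earlier work. Normal limits for Fourier transforms at almost every frequency are due to Peligrad and Wu (2010). Cohen and Conze (2013) and Peligrad and Zhang (2019) extended them to fields, under regularity conditions that exclude evanescent components. Our reduction to finitely many basis functions follows the Fejér–Lebesgue argument of Cohen and Conze. Products of normal variables appear as limits for degenerate two-way arrays (Menzel, 2021). Here the oscillating regressors make the degenerate case the typical one. The local expansion of the LAD criterion follows Pollard (1991) and Knight (1998). Resampling nearby frequencies is the idea of the local bootstrap of Paparoditis and Politis (1999).

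Section 2 sets out the estimator and the assumptions. Sections 3 and 4 treat general stationary noise and texture noise. Section 5 gives the confidence intervals, and Section 6 concludes. All proofs are in the Appendix.

## 2 LAD methodology and model assumptions

Write $n=(t,s)$, $\omega_k=(\lambda_k,\mu_k)$, $N=TS$, $L=\sqrt N$ and $u_n=(t/T,s/S)$. Sums over $n$ run over $[T]\times[S]$ unless stated otherwise. Let $f_n(\theta)$ be the signal in (1) with parameter $\theta=(A_k,B_k,\lambda_k,\mu_k)_{k\le p}$. The LAD estimator $\hat\theta$ is any measurable minimizer of

$$\sum_n|y_n-f_n(\theta)|\quad\text{over}\quad\Theta=(\mathcal K^2\times[0,\pi]^2)^p,$$

where $\mathcal K\subset\mathbb R$ is compact. Its components are labelled so that their frequencies are closest to the true ones. The normalized error of component $k$ is

$$\Delta_k=\sqrt N\,\big(\hat A_k-A_k^0,\ \hat B_k-B_k^0,\ T(\hat\lambda_k-\lambda_k^0),\ S(\hat\mu_k-\mu_k^0)\big)^{\mathsf T}.$$

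**Assumption 1.** The true parameter $\theta_0$ is interior to $\Theta$. The $\omega_k^0$ are distinct, and $\rho_k=((A_k^0)^2+(B_k^0)^2)^{1/2}>0$ for each $k$.

**Assumption 2.** The field $(\epsilon_n)_{n\in\mathbb Z^2}$ is strictly stationary and ergodic, with unique median $0$. For every bounded Borel function $\chi$,

$$H^{-2}\sum_{n\in\mathbb Z^2,\ |n|\le H}\big|\operatorname{Cov}(\chi(\epsilon_0),\chi(\epsilon_n))\big|\to0\qquad(H\to\infty).\tag{2}$$

By Wiener's lemma, (2) says that the centred fields $\chi(\epsilon_n)-E\chi(\epsilon_0)$ have no spectral atoms. This is what we mean by no hidden periodicity.

**Assumption 3.** Near $0$, the variable $\epsilon_0$ has a density $g$ that is continuous at $0$, with $g(0)>0$. For all but finitely many $n$, the pair $(\epsilon_0,\epsilon_n)$ has a density $g_n$ on a fixed neighbourhood of the origin. The $g_n$ are uniformly bounded, and equicontinuous at the origin.

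Provided $g(0)>0$, Assumption 3 holds for the sum of an arbitrary stationary field and an independent field of either of two kinds. The first is a stationary Gaussian field whose correlations satisfy $\limsup_{|n|\to\infty}|r_n|<1$. The second is a non-zero convergent linear field $\sum_kc_k\zeta_{n-k}$ whose i.i.d. innovations have a uniformly continuous density. In the second case, fix $k$ with $c_k\ne0$. The innovations $(\zeta_{-k},\zeta_{n-k})$ enter $(\epsilon_0,\epsilon_n)$ through a matrix tending to $c_kI$, and convolution preserves bounds and moduli of continuity.

To describe textures, let $\ell_1,\ell_2,\dots\in\mathbb Z^2$ be pairwise non-proportional primitive vectors, and let $\nu_{j,q}\in\mathbb R^2$. Take independent *sources* $\xi=(\xi^0,\xi^1,\dots)$. The source $\xi^0=(\xi^0_n)_{n\in\mathbb Z^2}$ is i.i.d. uniform on $[0,1]$. For $j\ge1$, the source $\xi^j=(\xi^j_{m,q})_{m\in\mathbb Z,q\ge1}$ is i.i.d. standard complex normal. Define measure-preserving shifts by

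$$(\tau_n\xi)^0_{n'}=\xi^0_{n'+n},\qquad(\tau_n\xi)^j_{m,q}=e^{i\nu_{j,q}\cdot n}\,\xi^j_{m+\ell_j\cdot n,\,q}.$$

**Assumption 4.** $\epsilon_n=\Phi(\tau_n\xi)$ for some real measurable function $\Phi$.

Assumption 4 implies ergodicity and (2); see Appendix A.5. It covers every Gaussian field whose spectral measure is an absolutely continuous measure plus countably many measures with densities on lines of rational slope. These are the indeterministic and evanescent parts of the Wold model. Since $\Phi$ is arbitrary, it also covers heavy tailed stripes, long memory and nonlinear distortions.

## 3 Asymptotic results for general stationary noise

**Theorem 3.1.** *Under Assumptions 1 and 2, $N^{-1/2}\Delta_k\to0$ almost surely for each $k$, as $\min\{T,S\}\to\infty$.*

*Proof.* See Appendix A.1.

**From now on, $T,S\to\infty$ with $T/S\to\kappa\in(0,\infty)$.**

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $dx$ be normalized Lebesgue measure on $\mathbb T^2$. For a square integrable stationary field $X$, define its spectral measure $\varrho_X$ by $EX_n\bar X_0=\int e^{ix\cdot n}\varrho_X(dx)$. With $w(u)=(1,u_1,u_2)^{\mathsf T}$, put

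$$D_X(\omega)=N^{-1/2}\sum_nX_n\,w(u_n)e^{-i\omega\cdot n}\in\mathbb C^3 .$$

For $X_n=\operatorname{sgn}\epsilon_n$ we write simply $D$ and $\varrho$, and we let $\varphi$ be the density of the absolutely continuous part of $\varrho$.

For $x\in[-\pi,\pi]^2$ put $K_R(x)=\prod_{a=1}^2\min\{R,(Rx_a^2)^{-1}\}$. Call $\omega$ *regular* if

$$\sup_{R\ge1}\int K_R(x-\omega)\,\varrho(dx)<\infty .$$

This holds, for instance, if $\varrho$ has a bounded density near $\omega$.

Writing $A=A_k^0$ and $B=B_k^0$, define a matrix and a real-linear surjection $G_k:\mathbb C^3\to\mathbb R^4$ by

$$\Sigma_k=\begin{pmatrix}\frac12&0&\frac B4&\frac B4\\0&\frac12&-\frac A4&-\frac A4\\ \frac B4&-\frac A4&\frac{\rho_k^2}6&\frac{\rho_k^2}8\\ \frac B4&-\frac A4&\frac{\rho_k^2}8&\frac{\rho_k^2}6\end{pmatrix},\qquad G_kz=\frac{\Sigma_k^{-1}}{2g(0)}\begin{pmatrix}\operatorname{Re}z_0\\-\operatorname{Im}z_0\\ \operatorname{Re}\{(B-iA)z_1\}\\ \operatorname{Re}\{(B-iA)z_2\}\end{pmatrix}.$$

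**Theorem 3.2.** *Let Assumptions 1–3 hold. Almost every frequency is regular. If $\omega_1^0,\dots,\omega_p^0$ are regular, then*

$$\Delta_k=G_kD(\omega_k^0)+o_P(1)=O_P(1),\qquad k=1,\dots,p.$$

*For almost every $\omega_k^0$, the covariance matrix of $G_kD(\omega_k^0)$ converges to $\varphi(\omega_k^0)\,\Sigma_k^{-1}/(4g(0)^2)$.*

*Proof.* See Appendix A.3.

For i.i.d. noise, $\varphi=1$ and this is the covariance of Roy, Mitra and Archak. In general $\int\varphi\,dx\le1$, so dependence cannot increase the variance factor on average over the torus.

The exceptional frequencies and the two-point condition cannot simply be dropped.

**Proposition 3.3.** *Let $p=1$ and let Assumption 1 hold.*

*(i) There is a Gaussian field satisfying Assumptions 2–4 for which $|\Delta_1|\to\infty$ in probability whenever $\lambda_1^0=\mu_1^0$.*

*(ii) There is a field satisfying Assumptions 2 and 4, with standard normal marginals and i.i.d. signs, for which $|\Delta_1|\to\infty$ in probability at every frequency.*

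*Proof.* See Appendix A.4.

## 4 Asymptotic results for texture noise

Let $\Gamma=\int_{[0,1]^2}ww^{\mathsf T}du$, and let $I_0$ be a circular complex normal vector with covariance $\Gamma$.

For $1\le j<l$, put $d_{jl}=|\det(\ell_j,\ell_l)|$ and $P=\operatorname{diag}(\kappa^{1/2},\kappa^{-1/2})$. Define $F_{jl}:\mathbb R^2\to\mathbb R^3$ by

$$F_{jl}(\ell_j\cdot Pu,\ \ell_l\cdot Pu)=w(u)\mathbf 1_{[0,1]^2}(u).$$

For independent standard complex Gaussian white noises $W,W'$ on $\mathbb R$, let

$$I_{jl}=I_{jl}(W,W')=d_{jl}^{-1/2}\iint F_{jl}(x,x')\,W(dx)W'(dx').$$

This vector also has covariance $\Gamma$, but it is not normal.

We identify a function $X$ of $\xi$ with the field $X_n=X(\tau_n\xi)$. Its *interaction* between directions $j$ and $l$ is

$$X^{jl}=E[X|\xi^j,\xi^l]-E[X|\xi^j]-E[X|\xi^l]+EX.$$

**Theorem 4.1.** *Let $X$ be any real square integrable function of $\xi$. Each $X^{jl}$ has a spectral density $\varphi_{jl}$. For almost every $(\omega_1,\dots,\omega_p)$, the vectors $D_X(\omega_k)$ converge jointly in law to independent vectors $Z(\omega_k)$ of the form*

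$$Z(\omega)=\sigma_0(\omega)I_0+\sum_{j<l}\sum_{r\ge1}\sigma_{jlr}(\omega)\,I_{jl}^{(r)}.\tag{3}$$

*All terms are independent, the $I^{(r)}_{jl}$ are copies of $I_{jl}$, and the coefficients are non-negative. Moreover $\sum_r\sigma_{jlr}^2=\varphi_{jl}$, and $\sigma_0^2+\sum_{j<l}\varphi_{jl}$ is the density of the absolutely continuous part of $\varrho_X$.*

*Proof.* See Appendix A.5, where the $\sigma_{jlr}$ are given as singular values of an explicit matrix.

The proof shows that a single direction contributes nothing to the limit. Interactions of three or more directions contribute only to the normal term, as does everything involving $\xi^0$.

**Theorem 4.2.** *Let Assumptions 1–4 hold, and take $X=\operatorname{sgn}\epsilon_0$ in (3). For almost every $(\omega_1^0,\dots,\omega_p^0)$,*

$$(\Delta_1,\dots,\Delta_p)\xrightarrow{d}\big(G_1Z(\omega_1^0),\dots,G_pZ(\omega_p^0)\big),$$

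*with independent blocks. Block $k$ is normal, possibly degenerate, if and only if $\varphi_{jl}(\omega_k^0)=0$ for all $j<l$. Otherwise, for each non-zero $a\in\mathbb R^4$ there is $c<\infty$ such that*

$$P\big(|a^{\mathsf T}G_kZ(\omega_k^0)|>x\big)\ge\tfrac12e^{-cx}\quad\text{for all }x>0.$$

**Corollary 4.3.** *Under Assumptions 1–4, the following hold for almost every $(\omega_1^0,\dots,\omega_p^0)$.*

*(i) If $\Phi$ depends only on $\xi^0$ and at most one other source, then*

$$\Delta_k\xrightarrow{d}N_4\Big(0,\ \frac{\varphi(\omega_k^0)}{4g(0)^2}\Sigma_k^{-1}\Big).$$

*(ii) Let $\Phi=\Phi_0(\xi^0)+\Phi_1(\xi^1)+\dots+\Phi_M(\xi^M)$ with $M\ge2$. Suppose that $\Phi_1$ and $\Phi_2$ are causal, meaning that they depend only on the sites $m\le0$, and that both have support unbounded below. Then the limit of every non-zero linear function of $\Delta_k$ is non-normal.*

*(iii) Let $\epsilon(t,s)=a_t+b_s$, where all the $a_t,b_s$ are i.i.d. with a symmetric, uniformly continuous density. Then*

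$$T^{3/2}S^{1/2}(\hat\lambda_k-\lambda_k^0)\xrightarrow{d}\frac{\sqrt3}{\pi g(0)\rho_k}(\Lambda_1+\Lambda_2),$$

*where $\Lambda_1,\Lambda_2$ are independent standard logistic variables.*

*Proof.* Theorem 4.2 and the corollary are proved in Appendix A.6.

Part (ii) applies even to Gaussian noise. For additive noise with finite variance, the interactions of $\epsilon$ itself vanish, so its Fourier transform has a normal limit. The non-normal terms are created by taking signs.

## 5 Confidence intervals

The law (3) has infinitely many unknown parameters, so a variance estimate does not determine its quantiles. We estimate the whole law instead.

Choose $h\to0$ with $\pi/h$ an integer and $h^2\sqrt N\to\infty$. Choose $\gamma\to0$ with $\gamma\sqrt N\to\infty$. Fix $k$, a non-zero $a\in\mathbb R^4$ and $\alpha\in(0,1)$.

1. Compute the residuals $\hat\epsilon_n=y_n-f_n(\hat\theta)$ and $\hat g=(2\gamma N)^{-1}\#\{n:|\hat\epsilon_n|\le\gamma\}$.
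2. Define $\hat D$ as $D$ with $\hat\epsilon_n$ in place of $\epsilon_n$. Define $\hat G_k$ as $G_k$ with $\hat A_k,\hat B_k,\hat g$ in place of $A_k^0,B_k^0,g(0)$.
3. Partition $[0,\pi]^2$ into squares of side $h$, and let $\hat Q$ be the square containing $\hat\omega_k$. Put $\Delta^*=\hat G_k\hat D(\omega^*)$, with $\omega^*$ uniform on $\hat Q$.
4. Let $\hat q$ be the conditional $(1-\alpha)$-quantile of $|a^{\mathsf T}\Delta^*|$ given the data. The interval is defined by $|a^{\mathsf T}\Delta_k|\le\hat q$.

For example, $a=(0,0,1,0)^{\mathsf T}$ gives the interval $\hat\lambda_k\pm\hat q\,T^{-3/2}S^{-1/2}$.

**Theorem 5.1.** *Let Assumptions 1–3 hold.*

*(i) Suppose that Assumption 4 also holds. For almost every $(\omega_1^0,\dots,\omega_p^0)$, the conditional law of $\Delta^*$ converges weakly, in probability, to the law of $G_kZ(\omega_k^0)$. If in addition $\varphi(\omega_k^0)>0$, then $P(|a^{\mathsf T}\Delta_k|\le\hat q)\to1-\alpha$.*

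*(ii) Without Assumption 4, fix the amplitudes and draw $(\omega_1^0,\dots,\omega_p^0)$ from any fixed density on $(0,\pi)^{2p}$, independently of the noise. Under the resulting probability $\bar P$, for every $\delta>0$,*

$$\limsup\bar P\big(|a^{\mathsf T}\Delta_k|\le\hat q-\delta\big)\le1-\alpha\le\liminf\bar P\big(|a^{\mathsf T}\Delta_k|\le\hat q+\delta\big).$$

*Proof.* See Appendix A.7.

## 6 Conclusion

Under Assumptions 1–3, on grids with a limiting aspect ratio, the LAD estimator keeps its usual rates at almost every frequency. In texture noise its limit is normal exactly when the pairwise directional interactions of the noise signs have zero spectral density at the signal frequency. The residual signs give a consistent estimate of the limit law in either case. For general stationary noise we have not shown that a limit law exists, and our coverage statement there is an average over frequencies.

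## A Appendix

Constants $c,C$ are positive and do not depend on $T,S$. For $e\ne0$ we use the identity

$$|e-z|-|e|=-z\operatorname{sgn}e+\psi(e,z),\qquad\psi(e,z)=2(|z|-|e|)_+\mathbf 1\{ez>0\}.\tag{4}$$

As a function of $z$, $\psi$ is convex and 2-Lipschitz, and it vanishes for $|z|\le|e|$. Also $\int\psi(e,z)\,de=z^2$.

### A.1 Proof of Theorem 3.1

**Step 1: a uniform ergodic theorem.** Let $X_n=\chi(\epsilon_n)-E\chi(\epsilon_0)$ with $\chi$ real and bounded. We claim that

$$\sup_\omega\Big|N^{-1}\sum_nX_ne^{-i\omega\cdot n}\Big|\to0\quad\text{a.s.}\tag{5}$$

We follow the usual proof of the uniform Wiener–Wintner theorem (Bourgain, 1990). Average the sum over the shifts $m\in[H]^2$ and apply the Cauchy–Schwarz inequality. The square of the supremum is then at most

$$H^{-4}\sum_{m,m'\in[H]^2}\Big|N^{-1}\sum_nX_{n+m}X_{n+m'}\Big|+\frac{CH}{\min\{T,S\}}.$$

Averages of a bounded function of an ergodic field over $[T]\times[S]$ converge almost surely to its mean as $\min\{T,S\}\to\infty$ (the Dunford–Zygmund theorem; Krengel, 1985, Chapter 6). Apply this for fixed $H$, then let $H\to\infty$ and use (2). This proves (5).

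**Step 2: convergence of the fitted signal.** The differences $z_n(\theta)=f_n(\theta)-f_n(\theta_0)$ lie in a fixed compact interval. On that interval the functions $z\mapsto|e-z|-|e|$ are uniformly bounded and 1-Lipschitz. Their Bernstein polynomials $\sum_{r\le M}\chi_r(e)z^r$ therefore approximate them uniformly in $e$, with bounded coefficients $\chi_r$.

Each power $z_n(\theta)^r$ is a combination of exponentials in $n$, and the absolute sum of its coefficients is bounded uniformly in $\theta$. With $\Psi(z)=E(|\epsilon_0-z|-|\epsilon_0|)$, (5) gives

$$\sup_\theta\Big|N^{-1}\sum_n\big\{|\epsilon_n-z_n(\theta)|-|\epsilon_n|-\Psi(z_n(\theta))\big\}\Big|\to0\quad\text{a.s.}$$

The function $\Psi$ is continuous and is positive away from $0$. Since $\hat\theta$ is a minimizer, $N^{-1}\sum_n|z_n(\hat\theta)|\to0$ almost surely.

**Step 3: convergence of the parameters.** Fix such a sample point, and pass to a subsequence along which the estimated frequencies converge. Put $\beta_k=A_k-iB_k$ and $\mathcal D(x)=N^{-1}\sum_ne^{ix\cdot n}$. Then $\mathcal D\to0$ uniformly away from $2\pi\mathbb Z^2$, and the sums $\hat\omega_j+\omega_k^0$ stay away from that set. Testing $z_n(\hat\theta)$ against $e^{-i\omega_k^0\cdot n}$ gives

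$$\sum_j\hat\beta_j\,\mathcal D(\hat\omega_j-\omega_k^0)\to\beta_k^0\ne0.$$

Each of the $p$ distinct true frequencies is thus the limit of an estimated frequency, and hence of exactly one. So $\hat\beta_k\mathcal D(\hat\omega_k-\omega_k^0)\to\beta_k^0$. Testing against $e^{-i\hat\omega_k\cdot n}$ gives $\hat\beta_k-\beta_k^0\mathcal D(\omega_k^0-\hat\omega_k)\to0$.

Together these show that $|\mathcal D(\hat\omega_k-\omega_k^0)|\to1$. This forces $T(\hat\lambda_k-\lambda_k^0)\to0$ and $S(\hat\mu_k-\mu_k^0)\to0$, and then $\hat\beta_k\to\beta_k^0$. ∎

### A.2 Two lemmas

The first lemma is a form of the restricted summability theorem of Marcinkiewicz and Zygmund (1939).

**Lemma A.1.** *Let $\eta$ be a finite measure on $\mathbb T^2$ whose absolutely continuous part has density $\eta'$. Let $\mathbf c\in L^2(\mathbb T^2;\ell^2)$. For almost every $\omega$, as $R\to\infty$,*

$$\int K_R(x-\omega)\,\big|\eta-\eta'(\omega)\,dx\big|\to0,\qquad\int K_R(x-\omega)\|\mathbf c(x)-\mathbf c(\omega)\|^2dx\to0 .$$

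*Proof.* Lift $\eta$ periodically to $[-2\pi,2\pi]^2$, and take $\omega\in[-\pi,\pi]^2$. Let $A_{abR}(\omega)$ be the mass per unit area of $\eta$ on the rectangle centred at $\omega$ with half-sides $2^a/R$ and $2^b/R$. Dyadic decomposition gives

$$\int K_R(x-\omega)\,\eta(dx)\le C\sum_{a,b\ge0}2^{-a-b}A_{abR}(\omega).$$

For fixed $a,b$ these rectangles are the balls of a norm. Hence $A_{abR}\to\eta'$ almost everywhere, and $M_{ab}=\sup_RA_{abR}$ satisfies the weak $(1,1)$ inequality with a constant independent of $a,b$.

By the Borel–Cantelli lemma, for almost every $\omega$ we have $M_{ab}(\omega)\le2^{(a+b)/2}$ for all but finitely many $(a,b)$. Dominated convergence now gives

$$\limsup_{R\to\infty}\int K_R(x-\omega)\,\eta(dx)\le C\eta'(\omega)\quad\text{a.e.}$$

Apply this to $|\eta-r\,dx|$ for rational $r$, and to $\|\mathbf c(x)-\mathbf c'\|^2dx$ for $\mathbf c'$ in a countable dense set. Since $\int K_R\,dx\le C$, both claims follow. ∎

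Summation by parts gives $|\sum_{t\le T}(t/T)^ae^{ixt}|\le C\min\{T,1/|x|\}$ for $|x|\le\pi$, uniformly in $a\ge0$. Therefore, uniformly in $a,b\ge0$,

$$E\Big|N^{-1/2}\sum_nX_n(t/T)^a(s/S)^be^{-i\omega\cdot n}\Big|^2\le C\int K_L(x-\omega)\,\varrho_X(dx).\tag{6}$$

Let $Q$ be a square of side $h\ge1/L$ within distance $Ch$ of $\omega$. Averaging the kernel in each coordinate gives

$$\frac1{|Q|}\int_QE|D_X(\omega')|^2d\omega'\le C\int K_{1/h}(x-\omega)\,\varrho_X(dx).\tag{7}$$

**Lemma A.2.** *Let Assumptions 2 and 3 hold, and let $\gamma\to0$ with $N\gamma\to\infty$. Let $\chi_n$ be deterministic functions, possibly depending on $N$, that are bounded by $C$ and supported in $[-C,C]$. Then*

$$\frac1{N\gamma}\sum_n\chi_n(\epsilon_n/\gamma)-\frac{g(0)}N\sum_n\int\chi_n\to0\quad\text{in mean square}.$$

*Proof.* Put $Y_n=\chi_n(\epsilon_n/\gamma)/\gamma$. Uniformly in $n,n'$,

$$EY_n=g(0)\int\chi_n+o(1),\qquad EY_nY_{n'}=g_{n'-n}(0,0)\int\chi_n\int\chi_{n'}+o(1),$$

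except at finitely many lags $n'-n$, where $EY_nY_{n'}=O(1/\gamma)$. Omitting those lags from the sum below, the variance of $N^{-1}\sum_nY_n$ is at most

$$o(1)+\frac CN\sum_{|n|\le CL}|g_n(0,0)-g(0)^2|.$$

By equicontinuity, $g_n(0,0)-g(0)^2$ differs from

$$(2\delta)^{-2}\operatorname{Cov}\big(\mathbf 1\{|\epsilon_0|\le\delta\},\mathbf 1\{|\epsilon_n|\le\delta\}\big)$$

by an amount that tends to zero with $\delta$, uniformly in $n$. Apply (2), then let $\delta\to0$. ∎

### A.3 Proof of Theorem 3.2

Almost every frequency is regular by Lemma A.1.

**Step 1: expansion of the criterion.** Let $b\in\mathbb R^{4p}$ denote $\theta-\theta_0$, normalized as in the definition of $\Delta_k$. Thus $\hat b=(\Delta_k)_{k\le p}$. Let $x_n\in\mathbb R^{4p}$ have $k$th block

$$\Big(\cos\phi,\ \sin\phi,\ \tfrac tT(B_k^0\cos\phi-A_k^0\sin\phi),\ \tfrac sS(B_k^0\cos\phi-A_k^0\sin\phi)\Big),\qquad\phi=\omega_k^0\cdot n.$$

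The points $\pm\omega_k^0$ are distinct in $\mathbb T^2$, so $N^{-1}\sum_nx_nx_n^{\mathsf T}\to\Sigma=\operatorname{diag}(\Sigma_k)$. This matrix is positive definite.

Put $V=N^{-1/2}\sum_nx_n\operatorname{sgn}\epsilon_n$. The $k$th block of $\tilde b=\Sigma^{-1}V/(2g(0))$ is $G_kD(\omega_k^0)$. By (6) and regularity, $V=O_P(1)$.

For $|b|\le\sqrt N$, write $z_n(b)=N^{-1/2}x_n^{\mathsf T}b+r_n(b)$. With $\eta_k=(T(\lambda_k-\lambda_k^0),S(\mu_k-\mu_k^0))$,

$$r_n(b)=\sum_k\operatorname{Re}\Big[\big\{(\beta_k-\beta_k^0)(e^{i\eta_k\cdot u_n}-1)+\beta_k^0(e^{i\eta_k\cdot u_n}-1-i\eta_k\cdot u_n)\big\}e^{i\omega_k^0\cdot n}\Big].$$

In the power series of the expression in braces, the coefficient of $u_1^{a_1}u_2^{a_2}$ has modulus at most $C|b|^2/(Na_1!a_2!)$. Applying (6) term by term, we get

$$|r_n(b)|\le\frac{C|b|^2}N,\qquad\Big|\sum_nr_n(b)\operatorname{sgn}\epsilon_n\Big|\le\frac{|b|^2}{\sqrt N}R_N,\tag{8}$$

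where $R_N$ does not depend on $b$ and $ER_N\le C$. By (4), $\hat b$ minimizes

$$\mathcal H(b)=-b^{\mathsf T}V-\sum_nr_n(b)\operatorname{sgn}\epsilon_n+\sum_n\psi(\epsilon_n,z_n(b)).$$

**Step 2: the quadratic term.** For fixed $K$ and any random $\delta_N=o_P(1)$,

$$\sup\Big\{\Big|\sum_n\psi(\epsilon_n,v_n/\sqrt N)-g(0)\,b^{\mathsf T}\Sigma b\Big|:\ |b|\le K,\ \max_n|v_n-x_n^{\mathsf T}b|\le\delta_N\Big\}=o_P(1).\tag{9}$$

For fixed $b$ and $v_n=x_n^{\mathsf T}b$, this is Lemma A.2 with $\gamma=N^{-1/2}$. Changing each entry of a bounded array $(v_n)$ by at most $\delta\le1$ changes the sum by at most

$$2\delta N^{-1/2}\#\{n:|\epsilon_n|\le C/\sqrt N\}=\delta\,O_P(1).$$

A finite net in $b$ now proves (9).

**Step 3: tightness.** On the event $|\hat b|>K$, put $\varsigma=K/|\hat b|$. By convexity, $\psi(e,z)\ge\psi(e,\varsigma z)/\varsigma$. Theorem 3.1 and (8) give

$$\max_n\big|\varsigma\sqrt N z_n(\hat b)-x_n^{\mathsf T}(\varsigma\hat b)\big|\le CK|\hat b|/\sqrt N=o_P(1).$$

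On this event, (8) and (9) therefore imply

$$0\ge\mathcal H(\hat b)\ge|\hat b|\,\big(cK-|V|-o_P(1)\big),$$

with $c$ independent of $K$. Hence $\hat b=O_P(1)$.

**Step 4: linearization.** Uniformly on compact sets,

$$\mathcal H(b)=-b^{\mathsf T}V+g(0)\,b^{\mathsf T}\Sigma b+o_P(1).$$

The point $\tilde b$ is admissible with probability tending to one. Thus $\mathcal H(\hat b)\le\mathcal H(\tilde b)$ gives $(\hat b-\tilde b)^{\mathsf T}\Sigma(\hat b-\tilde b)=o_P(1)$.

**Step 5: covariance.** Let $a\in\mathbb R^{4p}$ be supported on block $k$. Then

$$\operatorname{Var}(a^{\mathsf T}V)=\int\Big|N^{-1/2}\sum_na^{\mathsf T}x_ne^{ix\cdot n}\Big|^2\varrho(dx).$$

The integrand is at most $C\{K_L(x-\omega_k^0)+K_L(x+\omega_k^0)\}$, and $\varrho$ is symmetric. By Lemma A.1, for almost every $\omega_k^0$ we may replace $\varrho$ by $\varphi(\omega_k^0)\,dx$. Parseval's identity gives the limit $\varphi(\omega_k^0)\,a^{\mathsf T}\Sigma a$. ∎

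### A.4 Proof of Proposition 3.3

(i) Take $\epsilon(t,s)=a_{t+s}+\zeta_{t,s}$, with all variables independent standard normal. Put $\chi(a_{t+s})=E[\operatorname{sgn}\epsilon_n|a_{t+s}]$. The variables $\operatorname{sgn}\epsilon_n-\chi(a_{t+s})$ are orthogonal. If $\lambda_1^0=\mu_1^0=\lambda$, the first coordinate of $V$ is therefore

$$N^{-1/2}\sum_mN_m\,\chi(a_m)\cos(\lambda m)+O_P(1),$$

where $N_m$ counts the grid points with $t+s=m$. The normalized summands are independent, centred and bounded, and their total variance has order $L$. By the central limit theorem, $|V|\to\infty$ in probability.

Relation (9) and the first bound in (8) do not use regularity. They give $\mathcal H(b)=-b^{\mathsf T}V+O_P(1)$ uniformly on compact sets. With probability tending to one, $\mathcal H(b+V/|V|)<\mathcal H(b)$ for all $|b|\le K$. Hence $P(|\hat b|\le K)\to0$.

(ii) Let $\zeta_k$, $k\in\mathbb Z^2$, be i.i.d. uniform on $[0,1]$, and put

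$$Y_n=\min\{\zeta_k:|n-k|\le\zeta_k^{-2/5}\}.$$

Since $\sum_{k\ne0}|k|^{-5/2}<\infty$, the minimum is almost surely over a finite non-empty set. The distribution function $F$ of $Y_0$ is therefore continuous. Considering the sites $|k|\le x^{-2/5}$ gives $F(x)\ge cx^{1/5}$ on $(0,1)$. A union bound gives

$$P\big(\min_nY_n\le x\big)\le C\int_0^x(L+y^{-2/5})^2dy\le C(Nx+x^{1/5}).$$

Let $|\epsilon_n|$ be the half-normal quantile at level $F(Y_n)$, and attach independent fair signs. Taking $x=N^{-5/4}$ shows that $\min_n|\epsilon_n|\ge cN^{-1/4}$ with probability tending to one. The $\psi$ terms then vanish for bounded $b$.

Every frequency is regular, so $\mathcal H(b)=-b^{\mathsf T}V+o_P(1)$ uniformly on compact sets. Since $V\xrightarrow{d}N(0,\Sigma)$, the comparison used in (i) again gives $P(|\hat b|\le K)\to0$. ∎

### A.5 Proof of Theorem 4.1

**Step 1: an orthonormal basis.** Write $U^nX=X\circ\tau_n$. The *sites* of source $0$ are the points $n\in\mathbb Z^2$. The sites of a source $j\ge1$ are the integers $m$.

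For the variables at one site, choose an orthonormal basis of bounded functions that contains $1$ and is closed under conjugation. For $j\ge1$, use finite products over $q$ of functions $\chi(|\xi_q|)e^{iK\arg\xi_q}$, with $\chi$ real and $K\in\mathbb Z$.

A *word* of source $j$ is a finite non-empty product of non-constant basis functions at distinct sites. For $j\ge1$, each word is uniquely the translate $v(m)$ of a word $v$ whose largest site is $0$. Moreover

$$U^nv(m)=e^{i\nu_v\cdot n}\,v(m+\ell_j\cdot n),$$

where $\nu_v$ is an integer combination of the $\nu_{j,q}$.

A *product of type $J$* is a product of one word from each source in the finite non-empty set $J$. These products, together with $1$, form an orthonormal basis of $L^2(\xi)$.

For two products $e,e'$, the inner product of $U^ne$ and $e'$ vanishes for all $n$ outside one line. By approximation, $H^{-2}\sum_{|n|\le H}|\operatorname{Cov}(U^nX,X)|\to0$ for every $X\in L^2(\xi)$. This proves ergodicity and (2).

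Let $\ell_j^\perp$ be $\ell_j$ rotated by a right angle. Products of type $\{j\}$, $j\ge1$, are eigenfunctions of $U^{\ell_j^\perp}$. The projection of $X$ onto the constants and all these types therefore has a spectral measure $\varrho^{\rm s}$ carried by countably many lines.

For a product $e$ of any other type, the functions $U^ne$, $n\in\mathbb Z^2$, are orthonormal. Choose one representative $e_o$ from each orbit, ignoring factors of modulus one. The rest of $X$ is $\sum_o\sum_{n\in\mathbb Z^2}c_{o,n}U^ne_o$. Put

$$c_o(x)=\sum_{n\in\mathbb Z^2}c_{o,n}e^{ix\cdot n},\qquad\mathbf c(x)=(c_o(x))_o .$$

Then $\varrho_X=\varrho^{\rm s}+\|\mathbf c(x)\|^2dx$. The interaction $X^{jl}$ is the projection onto type $\{j,l\}$, so its spectral density $\varphi_{jl}$ is the sum of $|c_o|^2$ over the orbits of that type.

We call $\{j,l\}$ with $j,l\ge1$ a *pair type*. We call $J$ a *normal type* if $0\in J$ or $|J|\ge3$.

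**Step 2: reduction to finitely many products.** Put $X^{\omega,M}=\sum_{o\le M}c_o(\omega)e_o$, and let $\mathbf c^M(\omega)$ be its coefficient vector. The spectral measure of $X-X^{\omega,M}$ is $\varrho^{\rm s}+\|\mathbf c(x)-\mathbf c^M(\omega)\|^2dx$. By Lemma A.1, for almost every $\omega$ and all $M$,

$$\limsup_{R\to\infty}\int K_R(x-\omega)\,\varrho_{X-X^{\omega,M}}(dx)\le C\sum_{o>M}|c_o(\omega)|^2.\tag{10}$$

The right side tends to zero as $M\to\infty$.

**Step 3: a cumulant bound.**

**Lemma A.3.** *Consider finitely many sums, each of one of the forms*

$$L^{-1}\sum_na_nU^ne\quad(e\text{ of normal type}),\qquad L^{-1/2}\sum_{|m|\le CL}a_mv(m).$$

*The coefficients are deterministic and uniformly bounded, and may depend on $N$. Every joint cumulant of order at least three of these sums and their conjugates is $O(L^{-1/2})$.*

*Proof.* The conjugates have the same form. Expand a cumulant of order $r\ge3$ by multilinearity, and call its $r$ arguments nodes. Give node $i$ weight $d_i=2$ if it comes from a sum of the first form, and $d_i=1$ otherwise. Its index has $O(L^{d_i})$ possible values, and the total normalization is $L^{-\sum d_i/2}$.

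Call two nodes *$j$-partners* if their words from source $j$ share a site. A term of the expansion can be non-zero only if both of the following hold.

- Every word of every node shares a site with a word of another node. Otherwise that word is centred and independent of all other factors, and every moment containing its node vanishes.
- The partner graph is connected. Otherwise the nodes split into two independent groups.

The terms are uniformly bounded, and there are finitely many patterns of partners. Fix one pattern, and let $\mathcal N$ be the number of index tuples having it.

We bound $\mathcal N$ by choosing the indices one at a time, in some order. A node of weight one has $O(1)$ choices if it has an earlier partner. A node of weight two has $O(L)$ choices if it has an earlier partner. It has $O(1)$ choices if it has an earlier $0$-partner, or earlier partners in two different directions, since two non-proportional linear forms determine $n$.

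Now use both an order and its reverse. Every node has $O(1)$ choices in at least one of the two. This is clear for weight one and when $0\in J$. If $0\notin J$ and $|J|\ge3$, two of the directions have partners on the same side of the node. Thus the two exponents of $L$ for node $i$ sum to at most $d_i$.

Since the graph is connected and $r\ge3$, some node has two distinct partners. Choose the order so that one comes before it and one after it. This node has an earlier partner in both orders, so its exponents sum to at most $d_i-1$.

Multiplying the two bounds gives $\mathcal N^2\le CL^{\sum d_i-1}$, which proves the lemma. ∎

Consequently such sums are jointly asymptotically normal whenever their covariances and pseudo-covariances converge.

**Step 4: the limit for finitely many products.** For use in Appendix A.7, we let the frequencies depend on $N$. Let $\mathfrak G\subset\mathbb R$ be the countable group generated by $2\pi$ and the coordinates of all the $\nu_{j,q}$. Call convergent sequences $\omega_{k,N}\to\omega_k$, $k\le r$, *non-resonant* if

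$$L\operatorname{dist}\Big(\sum_k\mathbf m_k\cdot\omega_{k,N}-x,\ 2\pi\mathbb Z\Big)\to\infty\tag{11}$$

for all $x\in\mathfrak G$ and all non-zero $(\mathbf m_k)\in(\mathbb Z^2)^r$. Almost every constant tuple is non-resonant. Assume (11) in this step.

*Normal types.* Different orbits are orthogonal. The covariance of $D_{e_o}(\omega_{k,N})$ and $D_{e_o}(\omega_{k',N})$ is

$$N^{-1}\sum_nw(u_n)w(u_n)^{\mathsf T}e^{-i(\omega_{k,N}-\omega_{k',N})\cdot n}\to\Gamma\,\mathbf 1\{k=k'\}.$$

The conjugate of a representative is, up to a phase, a fixed translate of a representative. Each pseudo-covariance is thus zero or a similar sum at the frequency $\omega_{k,N}+\omega_{k',N}$. It tends to zero by (11).

*Pair types.* The lattice $\mathcal L=\{(\ell_j\cdot n,\ell_l\cdot n):n\in\mathbb Z^2\}$ has index $d=d_{jl}$ in $\mathbb Z^2$. The representatives of type $\{j,l\}$ can be taken as $e=v(m_0)v'(m_0')$, where $(m_0,m_0')$ runs over representatives of $\mathbb Z^2/\mathcal L$. The equation

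$$\vartheta\ell_j+\vartheta'\ell_l=\omega-\nu_v-\nu_{v'}\pmod{2\pi\mathbb Z^2}\tag{12}$$

has $d$ solutions $(\vartheta,\vartheta')\in\mathbb T^2$. They form a coset of the annihilator of $\mathcal L$. The average of $e^{-i(\vartheta m+\vartheta'm')}$ over these solutions is therefore zero off $\mathcal L$. At $(m,m')=(\ell_j\cdot n,\ell_l\cdot n)$ it equals $e^{-i(\omega-\nu_v-\nu_{v'})\cdot n}$. Hence

$$D_e(\omega)=\frac1d\sum_{(\vartheta,\vartheta')}e^{i(\vartheta m_0+\vartheta'm_0')}\,\frac1L\sum_{m,m'}F_{jl}\Big(\frac mL,\frac{m'}L\Big)e^{-i(\vartheta m+\vartheta'm')}v(m)v'(m')+o(1).\tag{13}$$

The error tends to zero in mean square, uniformly in $\omega$, because the $v(m)v'(m')$ are orthonormal and $F_{jl}$ is Riemann integrable.

For the same reason, we may replace $F_{jl}$ by a step function at an arbitrarily small cost in mean square. Then (13) is a finite bilinear form in the sums

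$$Y_v(\vartheta,\chi)=L^{-1/2}\sum_m\chi(m/L)e^{-i\vartheta m}v(m),$$

where $\chi$ is the indicator of a bounded interval.

Two such sums with the same $v$ and $\vartheta$ have limiting covariance $\int\chi\tilde\chi$. Their covariance tends to zero if the words differ, or if $L\operatorname{dist}(\vartheta-\tilde\vartheta,2\pi\mathbb Z)\to\infty$. Their pseudo-covariance tends to zero if the sources differ, or if $L\operatorname{dist}(\vartheta+\tilde\vartheta,2\pi\mathbb Z)\to\infty$.

Fix the source $j$. Let $\vartheta$ arise from $\omega_{k,N}$ and direction $l$, and let $\tilde\vartheta$ arise from $\omega_{k',N}$ and direction $l'$. Taking the inner product of (12) with $\ell_l^\perp$ gives

$$(\ell_j\cdot\ell_l^\perp)\,\vartheta\in\ell_l^\perp\cdot\omega_{k,N}+\mathfrak G,$$

with an offset that is fixed modulo $2\pi$. The same holds for $\tilde\vartheta$. So a non-zero integer multiple of $\vartheta\pm\tilde\vartheta$ is an integer linear form in the frequencies plus a fixed element of $\mathfrak G$.

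That linear form is non-zero, and (11) applies, unless $k=k'$, $l=l'$ and the sign is minus. In this remaining case, label the solutions of (12) continuously in $\omega$. Then $\vartheta-\tilde\vartheta$ does not depend on $N$, so the two values either coincide or stay a fixed distance apart.

*Joint limit.* Sums of normal type are orthogonal to the $Y_v$ and to their conjugates. By Lemma A.3, all these sums converge jointly. The sums of normal type converge to independent copies of $I_0$. The $Y_v$ converge to integrals of independent complex white noises, one for each $(k,j,l,v,\vartheta)$.

Let $X^{(k)}=\sum_oc_o^{(k)}e_o$ be finite combinations. It follows that the $D_{X^{(k)}}(\omega_{k,N})$ converge jointly to independent vectors $Z[\mathbf c^{(k)},\omega_k]$, where

$$Z[\mathbf c,\omega]=\sum_{o\text{ normal}}c_oI_0^{(o)}+\sum_{j<l}\sum C^{jl}(v,\vartheta;v',\vartheta')\,I_{jl}\big(W^{jl}_{v,\vartheta},W^{lj}_{v',\vartheta'}\big).\tag{14}$$

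The inner sum runs over $v$, $v'$ and the solutions of (12). Its coefficients are

$$C^{jl}(v,\vartheta;v',\vartheta')=d_{jl}^{-1/2}\sum_{(m_0,m_0')}c_{v,v',m_0,m_0'}\,e^{i(\vartheta m_0+\vartheta'm_0')}.$$

We set $C^{jl}=0$ when (12) fails.

**Step 5: conclusion.** For each $(v,v')$, the last display is a unitary transformation of $d_{jl}$ coefficients. Hence $E|Z[\mathbf c,\omega]|^2=\|\mathbf c\|^2\operatorname{tr}\Gamma$, and (14) extends continuously to $\mathbf c\in\ell^2$. By (6) and (10), the convergence in the theorem holds with $Z(\omega)=Z[\mathbf c(\omega),\omega]$.

For this choice, $C^{jl}$ is a Hilbert–Schmidt matrix with squared norm $\varphi_{jl}(\omega)$. Let $\sigma_{jlr}(\omega)$ be its singular values. Orthonormal combinations of independent complex white noises are again independent complex white noises. The singular value decomposition therefore turns (14) into (3), with $\sigma_0^2=\sum_{o\text{ normal}}|c_o(\omega)|^2$. ∎

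### A.6 Proofs of Theorem 4.2 and Corollary 4.3

The convergence in Theorem 4.2 follows from Theorems 3.2 and 4.1. If all $\varphi_{jl}(\omega_k^0)$ vanish, block $k$ is normal.

Let $a\ne0$. Since $G_k$ is surjective, $a^{\mathsf T}G_kz=\operatorname{Re}(\mathbf b^{\mathsf T}z)$ for some non-zero $\mathbf b\in\mathbb C^3$. The kernel $\mathbf b^{\mathsf T}F_{jl}$ is non-zero. Its singular value decomposition writes $\operatorname{Re}(\mathbf b^{\mathsf T}I_{jl})$ as a non-trivial weighted sum of independent variables $\operatorname{Re}(\zeta\zeta')$, with $\zeta,\zeta'$ independent standard complex normal. Each of these has a Laplace distribution, because

$$Ee^{ix\operatorname{Re}(\zeta\zeta')}=Ee^{-x^2|\zeta'|^2/4}=(1+x^2/4)^{-1}.\tag{15}$$

If some $\varphi_{jl}(\omega_k^0)>0$, then $a^{\mathsf T}G_kZ(\omega_k^0)$ is a non-degenerate Laplace variable plus an independent symmetric variable. This gives the tail bound and rules out normality. Theorem 4.2 is proved.

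**Part (i).** All interactions vanish, so $\sigma_0^2=\varphi$. Also $G_kI_0$ has covariance $\Sigma_k^{-1}/(4g(0)^2)$.

**Part (ii).** We have $E[\operatorname{sgn}\epsilon_0|\xi^1,\xi^2]=\chi(\Phi_1+\Phi_2)$, where $\chi$ is non-decreasing and $\chi(-\infty)=-1$. Suppose that $X^{12}=0$. Then, for independent copies $\Phi_1',\Phi_2'$,

$$\chi(\Phi_1+\Phi_2)-\chi(\Phi_1'+\Phi_2)-\chi(\Phi_1+\Phi_2')+\chi(\Phi_1'+\Phi_2')=0\quad\text{a.s.}$$

Condition on $\Phi_1',\Phi_2'<-R$, an event of positive probability, and let $R\to\infty$. We obtain $\chi(\Phi_1+\Phi_2)=-1$ almost surely. This contradicts $E\operatorname{sgn}\epsilon_0=0$.

Hence $c_o\not\equiv0$ for some orbit of type $\{1,2\}$. By causality, $c_{o,n}=0$ unless $\ell_1\cdot n\le-m_0$ and $\ell_2\cdot n\le-m_0'$. The Fourier coefficients of $(\vartheta,\vartheta')\mapsto c_o(\vartheta\ell_1+\vartheta'\ell_2)$ are thus supported in a quadrant.

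By the theorem of F. and M. Riesz, a non-zero function in $L^2(\mathbb T)$ whose Fourier coefficients vanish on a half-line is non-zero almost everywhere. Apply this in each variable and use Fubini's theorem. The map $(\vartheta,\vartheta')\mapsto\vartheta\ell_1+\vartheta'\ell_2$ preserves Lebesgue measure on $\mathbb T^2$. Therefore $\varphi_{12}\ge|c_o|^2>0$ almost everywhere.

**Part (iii).** Here $\ell_1=(1,0)$, $\ell_2=(0,1)$ and $\sigma_0=0$. Let $F$ be the common distribution function, and put $x=F(a_0)$ and $x'=F(-b_0)$. These are independent uniform variables, and

$$X^{12}=\operatorname{sgn}(x-x')-2(x-x')=\sum_{r\ne0}\frac{e^{2\pi ir(x-x')}}{i\pi r}.$$

The matrix $C^{12}$ is the matrix of this kernel, so its singular values are $1/(\pi|r|)$, $r\ne0$.

The third coordinate of $G_kz$ is

$$\frac{12}{g(0)\rho_k^2}\operatorname{Re}\big\{(B_k^0-iA_k^0)(z_1-z_0/2)\big\}.$$

The kernel $u_1-\frac12$ has rank one and norm $12^{-1/2}$. The limit of the frequency error is therefore $2\sqrt3\,Y/(g(0)\rho_k)$, where by (15)

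$$Ee^{ixY}=\prod_{r\ge1}\Big(1+\frac{x^2}{4\pi^2r^2}\Big)^{-2}=\Big(\frac{x/2}{\sinh(x/2)}\Big)^2.$$

A standard logistic variable has characteristic function $\pi x/\sinh(\pi x)$. So $Y$ has the law of $(\Lambda_1+\Lambda_2)/(2\pi)$. ∎

### A.7 Proof of Theorem 5.1

**Replacing the residuals by the noise.** Let the true frequencies be regular. By Theorem 3.2, $\max_n|\hat\epsilon_n-\epsilon_n|=O_P(N^{-1/2})=o_P(\gamma)$. Lemma A.2, applied to the indicators of $[-1-\delta,1+\delta]$ and $[-1+\delta,1-\delta]$, gives $\hat g\to g(0)$ in probability. Hence $\hat G_k\to G_k$ in probability.

The signs of $\hat\epsilon_n$ and $\epsilon_n$ differ at $O_P(\sqrt N)$ points. By Parseval's identity,

$$\frac1{|\hat Q|}\int_{\hat Q}|\hat D-D|^2=O_P(h^{-2}N^{-1/2})=o_P(1).$$

With probability tending to one, $\hat Q$ is the square containing $\omega_k^0$ or one of its eight neighbours. By (7), the average of $|D|^2$ over each of these deterministic squares is $O_P(1)$. Thus

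$$\frac1{|\hat Q|}\int_{\hat Q}|\hat G_k\hat D-G_kD|^2=o_P(1).\tag{16}$$

**Part (i).** Let $\omega=\omega_k^0$ satisfy (10), and let $Q$ be one of the nine deterministic sequences of squares. Take $\omega^*,\omega^{**}$ independent and uniform on $Q$, and independent of the noise. Both tend to $\omega$.

Since $Lh\to\infty$, each of the countably many conditions (11) holds in probability for the pair $(\omega^*,\omega^{**})$. Every subsequence therefore has a further subsequence along which they all hold almost surely. By Step 4 of Appendix A.5, the vectors $D_{X^{\omega,M}}(\omega^*)$ and $D_{X^{\omega,M}}(\omega^{**})$ converge jointly to two independent copies of $Z[\mathbf c^M(\omega),\omega]$.

Let $\chi$ be bounded and Lipschitz. The average of $\chi(D_{X^{\omega,M}})$ over $Q$ then has mean tending to $E\chi(Z[\mathbf c^M(\omega),\omega])$ and variance tending to zero. Let $M\to\infty$, using (7) and (10). We obtain

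$$\frac1{|Q|}\int_Q\chi(D)\to E\chi(Z(\omega))\quad\text{in probability}.$$

Together with (16), this proves convergence of the conditional law.

If $\varphi(\omega)>0$, Appendix A.6 shows that $a^{\mathsf T}G_kZ(\omega)$ has a non-degenerate independent normal or Laplace summand. The distribution function of its absolute value is then continuous. The conditional distribution functions of $|a^{\mathsf T}\Delta^*|$ converge to it uniformly, in probability. The coverage statement now follows from Theorem 4.2.

**Part (ii).** Put $Y(\omega)=|a^{\mathsf T}G_kD(\omega)|$. This random function depends only on the noise and the fixed amplitudes. It is therefore independent of the true frequencies.

Let $Q^0$ be the square containing $\omega_k^0$, and let $q^0(x)$ be the $x$-quantile of $Y$ under the uniform law on $Q^0$. As $h\to0$, the marginal density of $\omega_k^0$ differs by $o(1)$ in $L^1$ from the density obtained by averaging it over each square. Under the averaged density, $\omega_k^0$ is uniform on $Q^0$, given $Q^0$ and the noise. Consequently, for $0<x<1$,

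$$\limsup\bar P\big(Y(\omega_k^0)<q^0(x)\big)\le x\le\liminf\bar P\big(Y(\omega_k^0)\le q^0(x)\big).\tag{17}$$

By dominated convergence, Theorem 3.2 and (16) also hold under $\bar P$. Moreover $\bar P(\hat Q\ne Q^0)\to0$. Indeed $|\hat\omega_k-\omega_k^0|=o_P(1/L)$, while the points within $1/L$ of the partition lines form a set of measure $O(1/(Lh))$.

For any fixed small $\delta'>0$, it follows that with probability tending to one

$$\big||a^{\mathsf T}\Delta_k|-Y(\omega_k^0)\big|\le\frac\delta3,\qquad q^0(1-\alpha-\delta')-\frac\delta3\le\hat q\le q^0(1-\alpha+\delta')+\frac\delta3 .$$

Combine these bounds with (17) and let $\delta'\to0$. ∎
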